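# Games can force chaos on multi-agent learning, whatever the learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs of chaos in games usually fix a learning algorithm and exploit its formula. This leaves the hope that better learning rates would remove the chaos. We show that the payoffs alone can force it. In an open set of games with twenty agents and two actions each, Multiplicative Weights Update (MWU) generates every infinite binary sequence, for all non-summable learning rates that depend continuously on the history. The rates may be agent-specific, vanishing or unbounded, and tuned with full knowledge of the game. The same holds for every continuous learning process that adopts a persistently better action and does not desert it. In congestion games, where convergent learning rules exist, $N$ agents can still be forced to generate every binary word of length $2^{N/2-11}$. We also show that forced chaos is typical on large clustered networks, and that any hyperbolic dynamics can be imposed on all these processes for all time.

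## 1. Introduction

When learning fails to settle in a game, the first remedy is to change the learning rate. Bowling and Veloso [7] showed that this works in $2\times2$ games, where gradient ascent converges if agents speed up while losing. In congestion games MWU can be chaotic at large constant rates [10, 24]. Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras [27] asked whether adaptive rates help when there are many agents. They proved Li–Yorke chaos in two-route congestion games for one family of adaptive rules. In that family the rate is shared by all agents, is always large, and converges along every interior orbit. The chaos is inherited from a constant-rate map.

Work on heterogeneous populations [4] and on invariant measures [5] also concerns a specified update formula. So does the theorem of Andrade, Frongillo and Piliouras [2] that replicator dynamics can approximate any smooth flow for a finite time. Impossibility theorems for whole classes of dynamics [13, 14, 20, 26] conclude that convergence or stability fails, but they do not give chaos. This leaves a basic question:

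> *Is chaos a defect of particular learning rules, which a better choice of rates would cure, or can the payoffs force it on every reasonable rule?*

**Our approach.** We assume no update formula. We ask only that an agent does not desert an action while that action remains better, and that it converges to an action that remains better by a fixed margin forever. We call such learning *admissible*. It includes MWU and projected gradient ascent with arbitrary non-summable rates. The game is fixed first, and the learning rule may then be designed for it.

**Our main results.** We prove the following.

- There is an open set of twenty-agent games in which every continuous admissible process realizes every infinite sequence of coin tosses (Theorem 1). Under uniformity assumptions this gives positive entropy and Li–Yorke chaos (Corollary 1).
- There are congestion games with $N$ agents and two routes per agent in which every such process realizes all words of length $2^{N/2-11}$ (Theorem 2). Exponentially long learning paths in potential games were known [1, 11]. Here there are doubly exponentially many distinct histories, whatever the rates.
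- A random game on a large network with enough cliques contains linearly many chaotic blocks, with probability exponentially close to one (Theorem 3). The prevalence of chaos in other ensembles, for specific algorithms, has been studied by statistical physics and simulation [9, 25].
- Every hyperbolic set can be imposed on all continuous admissible processes, to any accuracy and for all time (Theorem 4).

To our knowledge, these are the first results in which one game forces chaos on such a class of algorithms. As in [27], the chaos is topological. Section 8 explains why it cannot hold for almost every initial condition in this generality.

**Our techniques.** We build a game that behaves as a logical circuit however fast or slowly its agents move (Section 3). The circuit passes a number back and forth between two registers (Section 4). By continuity, some initial conditions must leave a bit undecided. Our circuit keeps running when this happens, and it stretches the undecided bit across a whole register. Repeating this produces a horseshoe (Section 5). The same circuit, with an exponentially long clock, can be driven by one common payoff function (Section 6).

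We borrow speed-independent circuits from Muller and Bartky [23]. The unavoidability of undecided bits is due to Marino [18], and computing in their presence is studied in [12]. Asynchronous circuits were related to best-response dynamics in [15]. Iteration with two registers follows Branicky [8], and cubical enclosures of maps follow Mischaikow and Mrozek [21].

## 2. Problem setup and preliminaries

### 2.1 Games and congestion games

There are $N$ agents, each with actions $0$ and $1$. In a profile $x\in[0,1]^N$, agent $i$ independently plays $a$ with probability $x_i^a$, where $x_i^1=x_i$ and $x_i^0=1-x_i$. If $U_i$ is its expected payoff, the *advantage* of $a$ is
$$v_i^a(x)=U_i(a,x_{-i})-U_i(1-a,x_{-i}).$$
Distances are measured in the maximum norm.

In a *congestion game*, each action is a set of resources, called a route. An agent pays the total cost of its route, and the cost of a resource increases with its number of users. In a *weighted* congestion game, the cost increases with their total weight. We use a simple form of the representation theorems of [19, 22].

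**Lemma 1.** *Every game has the same advantages as a weighted congestion game. If all agents have the same payoff function, the weights can all be taken equal to one.*

*Proof.* Take a resource $e_q$ for each $q\in\{0,1\}^N$, and let route $a$ of agent $i$ be $\{e_q:q_i=a\}$. Start with cost $\mu\cdot\text{load}$ on every resource. Routes of two different agents always share $2^{N-2}$ resources, so each agent's cost is constant.

For a common payoff $\Psi$, subtract $\Psi(q)$ from the cost of $e_q$ at load $N$. At a pure profile $p$, only $e_p$ has this load.

In general, give agent $i$ weight $2^i$. From the cost of $e_q$ at load $2^i$, subtract the payoff of $i$ at the unique profile where $i$ is the only user of $e_q$. At each profile, each agent is the only user of exactly one resource.

In both cases the costs are positive and increasing for large $\mu$. ∎

### 2.2 Dynamic learning rates and admissible learning

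**Definition 1.** A trajectory $x(0),x(1),\dots$ is *admissible* if, for every agent $i$ and action $a$:

- **(A1)** If $x_i^a(s)\ge 9/10$ and $v_i^a(x(r))>0$ for all $s\le r<t$, then $x_i^a(t)\ge2/3$.
- **(A2)** If $\liminf_t v_i^a(x(t))>0$, then $x_i^a(t)\to1$.

A *process* assigns a trajectory to each $x(0)\in(0,1)^N$. It is *admissible* if all its trajectories are. It is *continuous* if each $x(t)$ is a continuous function of $x(0)$.

Let $\eta_{i,t}\ge0$ be any rates with $\sum_t\eta_{i,t}=\infty$ along each trajectory. MWU is the rule
$$\ln\frac{x_i(t)}{1-x_i(t)}=y_i(t),\qquad y_i(t+1)=y_i(t)+\eta_{i,t}\,v_i^1(x(t)).$$
It never lowers the probability of a better action, which gives (A1). Non-summability gives (A2). The same reasoning applies to projected gradient ascent. Both processes are continuous whenever the rates depend continuously on the history. This covers constant rates, $1/\sqrt{t+1}$, AdaGrad, and the pseudo-regret rates of [27].

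Since $3/2<\ln9-\ln2$, a rule also stays admissible if its log-odds differ from $y_i(t)$ by at most $3/4$. This covers optimistic MWU with $\eta_{i,t}|v_i^1|\le3/4$.

An admissible process is *uniformly admissible* if for all $\gamma,\delta>0$ there is an $H$ with the following property: along every trajectory, $x_i^a(t)\ge1-\delta$ whenever $v_i^a\ge\gamma$ at the $H$ preceding times. Projected gradient ascent with rates bounded below is an example.

### 2.3 Coin tossing and Li–Yorke chaos

Fix three disjoint closed sets of profiles $R_0,R_1,R_\#$. List the sets that a trajectory visits, in order, and delete consecutive repetitions. The trajectory *spells* a finite or infinite binary word $\omega$ if this list begins with
$$R_{\omega_0},\ R_\#,\ R_{\omega_1},\ R_\#,\ \dots$$
A process that spells every infinite word is chaotic in the coin-tossing sense (compare [16]).

The *entropy* of a process is $\lim_{\varepsilon\to0}\limsup_t t^{-1}\ln n(t,\varepsilon)$. Here $n(t,\varepsilon)$ is the largest number of trajectories of which any two are at distance at least $\varepsilon$ at some time before $t$.

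Two trajectories are *scrambled* if their distance has lower limit zero and positive upper limit. *Li–Yorke chaos* means that there are uncountably many pairwise scrambled trajectories.

## 3. Circuits that are insensitive to learning rates

A *latch* is a pair of agents. At a profile $x$, it *reads* the bit $a$ if both agents give $a$ probability at least $9/10$. Otherwise it reads $*$. With $L$ latches, the reading is a *state* $\rho(x)\in\{0,1,*\}^L$. Write $s\preceq s'$ if $s'$ is obtained from $s$ by replacing some stars with bits.

A *term* is a conjunction of conditions "latch $k$ equals bit $b$". A *guard* is a disjunction of terms. A guard that is true at $s$ is true at every $s'\succeq s$. A *circuit* gives each latch $\ell$ two guards $G_{\ell,0},G_{\ell,1}$ that do not mention $\ell$ and are never both true.

**Definition 2.** Put $W=30^{L+1}$. Suppose both agents of each latch $\ell$ have a payoff $U_\ell$ that depends only on the reading of the pure profile. For a state $s$ of the other latches, set
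$$D_a=U_\ell(s,a)-U_\ell(s,*).$$
The game *realizes* the circuit if there are numbers $w_\ell>0$ such that, for all $\ell$ and $s$:

- **(I1)** If $G_{\ell,a}$ is true, then $D_a$ and $-D_{1-a}$ lie in $[w_\ell,3w_\ell]$.
- **(I2)** If neither guard is true, then $D_0,D_1\ge Ww_\ell$ and $D_0/D_1\in[2/3,3/2]$.

Every circuit has a *standard realization* with payoffs in $[0,1]$. If $G_{\ell,a}$ is true, pay both agents $1/W$ for each of them who plays $a$. If neither guard is true, pay them $1$ if they agree and $0$ otherwise.

Fix a realization $\Gamma$ and put $\gamma=\min_\ell w_\ell/4$. A *copy* of $\Gamma$ in a game is a set of $2L$ agents whose payoffs are within $\gamma/2$ of those in $\Gamma$, whatever any other agents do. Everything below applies to any copy.

**Lemma 2.** *There is a $\delta\in(0,1/10)$ such that an agent $i$ of latch $\ell$ has $v_i^a(x)\ge\gamma$ in each of these cases:*

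1. *Its partner gives $a$ probability at least $2/3$, and $G_{\ell,1-a}$ is false at $\rho(x)$.*
2. *For some term of $G_{\ell,a}$, all agents of the latches it mentions give the required bits probability at least $1-\delta$.*

*Proof.* It suffices to prove $v_i^a\ge w_\ell/2$ in $\Gamma$ itself. Let $y$ be the partner's probability of $a$. Draw the actions of the other latches from $x$, and let $s$ be their reading. Then
$$v_i^a(x)=\mathbb E\big[yD_a-(1-y)D_{1-a}\big].\tag{1}$$
The integrand is at least $w_\ell$ when $G_{\ell,a}$ is true. In case 2 this event has probability at least $1-2L\delta$, so a small $\delta$ suffices.

In case 1, let $p$ be the probability of $G_{\ell,1-a}$, and let $\nu$ be the probability that neither guard is true. We claim that $p\le30^L\nu$.

A latch with probabilities $\alpha,\beta$ produces a star with probability $\alpha(1-\beta)+\beta(1-\alpha)$. This is at least the product of its probabilities of producing $0$ and $1$. It is also at least $1/10$ if the latch reads $*$ at $x$. A latch that reads a bit produces that bit with probability at least $0.81$. So every latch reproduces its reading with probability at least $1/10$.

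Let $s'$ satisfy $G_{\ell,1-a}$. Form $s''$ from $s'$ by placing a star wherever $s'$ differs from $\rho(x)$. Neither guard is true at $s''$: the guard $G_{\ell,1-a}$ would pass to $\rho(x)$, and $G_{\ell,a}$ would pass to $s'$. Multiplying the estimates for single latches gives
$$\nu\ge\Pr[s=s'']\ge10^{-L}\Pr[s=s'].$$
There are at most $3^L$ choices of $s'$, which proves the claim.

The integrand in (1) is at least $-3w_\ell$ when $G_{\ell,1-a}$ is true. When neither guard is true, it is at least $\frac23D_a-\frac13\cdot\frac32D_a\ge Ww_\ell/6$. Hence
$$v_i^a\ge w_\ell\,(1-\nu-4p+W\nu/6)\ge w_\ell.\qquad∎$$

Readings can flicker, so we follow a more stable quantity. Along an admissible trajectory, say that $\ell$ *holds* $a$ at time $t$ if it read $a$ at some time $s\le t$ and $G_{\ell,1-a}$ was false at $\rho(x(r))$ for all $s\le r<t$. By Lemma 2(1), (A1) and induction on time, both agents then give $a$ probability at least $2/3$ throughout $[s,t]$. So a latch holds at most one bit. Let $S_\ell(t)$ be that bit, or $*$ if there is none. We have $S(0)=\rho(x(0))$ and $\rho(x(t))\preceq S(t)$.

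By (A2), the trajectory has a nondecreasing function $h(s)>s$ such that
$$t\ge h(s)\ \text{ and }\ v_i^a\ge\gamma\text{ on }[s,t)\quad\Longrightarrow\quad x_i^a(t)\ge1-\delta.\tag{2}$$
Indeed, if $v_i^a\ge\gamma$ ever fails after time $s$, we take $h(s)$ beyond its first failure. For a uniformly admissible process we take $h(s)=s+H$. Put $g=h\circ h$.

Call a term *secure* at time $t$ if it is true at $S(t)$ and, for each of its conditions "$k=b$", the opposing guard $G_{k,1-b}$ is false at $S(t)$.

**Lemma 3.** *Along an admissible trajectory:*

1. *If $S_\ell(t)=a\in\{0,1\}$ and $S_\ell(t+1)\ne a$, then $G_{\ell,1-a}$ is true at $\rho(x(t))$, and hence at $S(t)$.*
2. *If a term of $G_{\ell,a}$ is secure throughout $[s,g(s))$, then $S_\ell(g(s))=a$.*

*Proof.* Part 1 follows from the definition of holding. For part 2, Lemma 2(1) and (2) put all agents in the term within $\delta$ of the required bits on $[h(s),g(s))$. By Lemma 2(2) and (2), latch $\ell$ then reads $a$ at time $g(s)$. ∎

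The lemma allows a starred latch to change at any time, or to stay starred forever when no term is secure. The next circuit tolerates both.

## 4. Fundamental properties of the two-register circuit

### 4.1 Registers and clock

For $a\in\{0,1\}$, the *register* $X^a$ has $d$ rows of $m_a$ latches. A row is *legal* if it has the form $1^l0\cdots0$ or $1^l{*}0\cdots0$. These forms represent the point $l$ and the interval $[l,l+1]$, respectively. The product over all rows is the *cell* of the register, a subset of $[0,m_a]^d$.

A *box* is a product $Q=\prod_i[l_i,l_i']$ with integers $l_i\le l_i'$. A *cube* is a box with unit sides. The term "$X^a\subseteq Q$" says that latch $j$ of row $i$ equals $1$ for $j\le l_i$ and equals $0$ for $j>l_i'$. For legal rows, it is true exactly when the cell lies in $Q$. The terms of two disjoint boxes prescribe opposite bits to some latch.

The circuit is specified by two maps $\Phi_0,\Phi_1$. The map $\Phi_a$ sends cubes in $[0,m_a]^d$ to boxes in $[0,m_{1-a}]^d$, and it sends intersecting cubes to intersecting boxes. Therefore, at every state,
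$$X^a\subseteq C\ \text{ and }\ X^a\subseteq C'\quad\Longrightarrow\quad\Phi_a(C)\cap\Phi_a(C')\ne\emptyset.\tag{3}$$

The *clock* has $n$ further latches. It follows a sequence $c_0=0\cdots0,c_1,\dots$ in $\{0,1\}^n$ in which $c_j$ and $c_{j+1}$ differ in a single latch $\ell_j$. We use two clocks:

- The *cyclic clock* has $n=2$ and repeats $00,10,11,01$.
- The *finite clock* has $n\ge3$ and visits all $2^n$ words once, in Gray code order.

Let $T_j$ be the term that fixes all clock latches except $\ell_j$ at their values in $c_j$.

**Clock guards.** For odd $j$, the guard of $\ell_j$ toward its value in $c_{j+1}$ receives the term $T_j$. For $j=2k$ and $a=k\bmod2$, it receives one term for each cube $C$:
$$E_k(C):\qquad T_{2k},\quad X^a\subseteq C,\quad X^{1-a}\subseteq\Phi_a(C).$$

**Register guards.** Consider latch $j$ in row $i$ of $X^{1-a}$. For each $k\equiv a\pmod2$ and each cube $C$, form the term with these three requirements:

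- the clock equals $c_{2k}$;
- the row equals $1$ before place $j$ and $0$ after place $j$;
- $X^a\subseteq C$.

Put this term in the guard toward $1$ if $\Phi_a(C)\subseteq\{z_i\ge j\}$. Put it in the guard toward $0$ if $\Phi_a(C)\subseteq\{z_i\le j-1\}$. Otherwise discard it.

The two guards of a register latch exclude each other by (3). Those of a clock latch exclude each other because the clock uses no edge in both directions. So this is a circuit.

A *starting profile* is one at which all rows have legal readings and the clock reads $c_0$. For $\theta\in[0,m_0]^d$, define $x^\theta$ by giving both agents of latch $j$ in row $i$ of $X^0$ the probability
$$\tfrac1{20}+\tfrac9{10}\min\{1,\max\{0,\theta_i-j+1\}\},$$
and giving all other agents of the copy probability $1/20$. Then $x^\theta$ depends continuously on $\theta$ and is interior to the set of starting profiles. Its $X^0$-cell lies in a cube containing $\theta$.

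In the rest of this section, all trajectories are admissible and begin at starting profiles.

### 4.2 Forward invariance and progress

Say that the clock is in *position* $2j$ if its state is $c_j$, and in position $2j+1$ if its state is $c_j$ with $\ell_j$ starred.

**Lemma 4 (Forward invariance).** *All rows of $S(t)$ are legal. The clock has a position $\tau(t)$ with $\tau(0)=0$ and*
$$\tau(t+1)\in\{2j,2j+1,2j+2\},\qquad j=\lfloor\tau(t)/2\rfloor.$$

*Proof.* Use induction and Lemma 3(1). Each guard mentions all other latches of its own row, or of the clock. So if a row or the clock contains a star, only that star can change.

At $c_j$, only $\ell_j$ can change. In a row $1^l0\cdots0$, only latches $l$ and $l+1$ can change. They cannot both change, since that would require boxes in $\{z_i\le l-1\}$ and $\{z_i\ge l+1\}$, contrary to (3). ∎

*Stage* $k$ is the interval of times with $\lfloor\tau/4\rfloor=k$. It begins at a time $t_k$ with $\tau(t_k)=4k$. In this stage, with $a=k\bmod2$, we call $X^a$ the *source* and $X^{1-a}$ the *target*.

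**Lemma 5.** *Let $t$ be in stage $k$, and let the source cell of $S(t)$ lie in a cube $C$. Then all guards of the source are false at $S(t)$. So is every guard that opposes a condition of "$X^{1-a}\subseteq\Phi_a(C)$".*

*Proof.* The guards of the source require a clock value that does not occur in this stage. A true opposing guard of the target would give a cube $C'$ that violates (3). ∎

Thus, up to and including time $t_{k+1}$, the source cell can only shrink. Also, a condition of "$X^{1-a}\subseteq\Phi_a(C)$" that has become true stays true.

**Lemma 6 (Progress).** *Let $m=\max(m_0,m_1)$. If $c_{2k+2}$ exists, then $t_{k+1}\le g^{m+2}(t_k)$.*

*Proof.* We first show that some $E_k(C)$ is true at $S(t)$ for a time $t\in[t_k,g^m(t_k)]$. Suppose not. Then the clock stays at $c_{2k}$, and its opposing guards stay false. Fix a cube $C$ containing the source cell at time $t_k$, and let $[l,l']$ be the $i$-th side of $\Phi_a(C)$.

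Suppose row $i$ of the target has exactly $j-1<l$ ones at a time $s=g^r(t_k)$, where $r<m$. Until latch $j$ holds $1$, its term toward $1$ associated with $C$ is secure. For the source and the first $j-1$ latches, this is Lemma 5. The later latches are $0$, and their guards toward $1$ require latch $j$ to equal $1$. By Lemmas 3(2) and 5, the row has at least $j$ ones at time $g(s)$.

So the row has at least $l$ ones at time $g^m(t_k)$. Symmetrically, all its latches after place $l'$ are then $0$. This applies to every row, so $E_k(C)$ is true, a contradiction.

Once $E_k(C)$ is true, it is secure as long as $\tau\le4k+1$. By Lemma 3(2), the clock reaches $4k+2$ within one more application of $g$. The term $T_{2k+1}$ is secure while $\tau\in\{4k+2,4k+3\}$, so one further application ends the stage. ∎

For the finite clock, we consider from now on only stages $k<2^{n-2}$. The times $t_{k+1}$ and $t_{k+2}$ then exist.

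### 4.3 Certificates and dependence on the initialization

Let $\mathcal C_k$ be the set of cubes $C$ such that $E_k(C)$ is true at the reading $\rho(x(t))$ for some $t$ in stage $k$. We call these cubes *certificates*.

**Lemma 7.** *The set $\mathcal C_k$ is nonempty, and its cubes have a common point. Every cube in $\mathcal C_0$ meets the initial cell of $X^0$. For $C\in\mathcal C_k$ and $a=k\bmod2$, every cube in $\mathcal C_{k+1}$ meets $\Phi_a(C)$.*

*Proof.* The clock leaves position $4k$, so Lemma 3(1) gives a certificate. By Lemma 5, each $C\in\mathcal C_k$ contains the source cell at time $t_{k+1}$. That cell is contained in the source cell at time $t_k$. This proves the first two sentences.

By Lemma 5 again, $\Phi_a(C)$ contains the target cell at time $t_{k+1}$. That register is the next source, which proves the last sentence. ∎

**Lemma 8.** *Let $x(\cdot)$ and $x'(\cdot)$ be two trajectories.*

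1. *If their distance stays below $1/3$ up to time $t$, then $|\tau(t)-\tau'(t)|\le2$.*
2. *If they have disjoint certificates in stage $k$, then their distance is at least $1/3$ at some time before $\max(t_{k+1},t'_{k+1})$.*
3. *For a continuous admissible process and fixed $k$, we have $\mathcal C_k'\subseteq\mathcal C_k$ whenever $x'(0)$ is close enough to $x(0)$.*

*Proof.* (1) No latch can hold opposite bits on the two trajectories. So the two clock states, viewed as vertices or edges of $[0,1]^n$, share a vertex. For the finite clock this proves the claim. For the cyclic clock it gives $\tau-\tau'\in[-2,2]+8\mathbb Z$. This difference starts at $0$ and changes by at most $3$ per step, so it stays in $[-2,2]$.

(2) Let the certificates be read at times $t\le t'$, and suppose the distance stays below $1/3$ up to $t'$. Since $\tau'(t')\le4k+2$, part 1 gives $\tau(t')\le4k+4$. Equality would put the two clocks at different vertices, which is impossible. So both trajectories are in stage $k$ at time $t'$, with source cells in disjoint cubes. Some latch then holds opposite bits, a contradiction.

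(3) Reading a given bit is a closed condition. So for $x'(0)$ near $x(0)$, we have $\rho(x'(t))\preceq\rho(x(t))$ and distance below $1/3$ for all $t\le t_{k+2}$. By part 1, stage $k$ of $x'$ has ended by time $t_{k+2}$.

If $x'$ reads $E_k(C)$ at a time $t$ in that stage, then so does $x$. This forces $\tau'(t)\in[4k,4k+2]$. The same holds for $\tau(t)$, modulo $8$ in the cyclic case. By part 1, $x$ is also in stage $k$. ∎

## 5. Symbolic dynamics and chaos for every learning rate

Take $d=1$, $m_0=5$ and $m_1=3$, with the following maps. Their composition is a coarse tent map.

| $C$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ |
|---|---|---|---|---|---|
| $\Phi_0(C)$ | $\{0\}$ | $[0,3]$ | $\{3\}$ | $[0,3]$ | $\{0\}$ |
| $\Phi_1(C)$ | $\{0\}$ | $[0,5]$ | $\{5\}$ | | |

We call this the *tent circuit*. It has $8+n$ latches. Define three sets of profiles by their readings:

- $R_0$: the term $E_k([1,2])$ is true for some even $k$.
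- $R_1$: the term $E_k([3,4])$ is true for some even $k$.
- $R_\#$: some term $E_k(C)$ with odd $k$ is true.

These sets are closed and disjoint. Put $K=\infty$ for the cyclic clock and $K=2^{n-3}$ for the finite clock.

**Lemma 9 (Tracking).** *Suppose a game contains $M$ disjoint copies of a realization of the tent circuit. Fix a continuous admissible process, interior initial strategies for all other agents, and binary words $\omega^1,\dots,\omega^M$ of length $K$. There is a $\theta\in[0,5]^M$ such that, when each copy $j$ starts at $x^{\theta_j}$, each copy $j$ spells $\omega^j$.*

*Proof.* Fix $j$, and write $\omega=\omega^j$. Let $\mathcal C_k(\theta)$ denote the certificates of this copy. They may depend on all coordinates of $\theta$. Put $J_r=[1,2]$ if $\omega_r=0$ and $J_r=[3,4]$ if $\omega_r=1$. Define
$$Z_j=\{\theta: J_r\in\mathcal C_{2r}(\theta)\text{ for all }r<K\}.$$
This set is closed by Lemma 8(3).

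Let $\theta\in Z_j$. By Lemma 7, stage $2r$ visits $R_{\omega_r}$ and neither of the other two sets. Stage $2r+1$ visits $R_\#$ and neither of the other two. So the copy spells $\omega$, and it suffices to show that the sets $Z_j$ have a common point.

For $\theta\notin Z_j$, let $r$ be the first index with $J_r\notin\mathcal C_{2r}(\theta)$. The certificates of that stage share a point, so they all lie on one side of $J_r$. Put $\epsilon=-1$ for the left side and $\epsilon=+1$ for the right side, and define
$$\operatorname{sgn}_j(\theta)=\epsilon\,(-1)^{\omega_0+\dots+\omega_{r-1}}.$$

We claim that this sign is locally constant. For $\theta'$ near $\theta$, Lemma 8(3) gives $\mathcal C_k(\theta')\subseteq\mathcal C_k(\theta)$ for all $k\le2r$. So $\theta'$ first fails at some $r'\le r$. If $r'=r$, the two sides agree.

Suppose $r'<r$, and take $C\in\mathcal C_{2r'}(\theta')$. Both $C$ and $J_{r'}$ belong to $\mathcal C_{2r'}(\theta)$, so they are adjacent. Two applications of Lemma 7 give the following cases.

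| $\omega_{r'}$ | $C$ | side of $J_{r'}$ | only cube in $\mathcal C_{2r'+2}(\theta)$ | side of $J_{r'+1}$ |
|---|---|---|---|---|
| $0$ | $[0,1]$ | left | $[0,1]$ | left |
| $0$ | $[2,3]$ | right | $[4,5]$ | right |
| $1$ | $[2,3]$ | left | $[4,5]$ | right |
| $1$ | $[4,5]$ | right | $[0,1]$ | left |

Thus $r=r'+1$, and the side is reversed exactly when $\omega_{r'}=1$. The signs of $\theta$ and $\theta'$ agree, as claimed.

Define $\varphi_j=0$ on $Z_j$. Elsewhere define
$$\varphi_j(\theta)=\operatorname{sgn}_j(\theta)\min\{1,\operatorname{dist}(\theta,Z_j)\},$$
where the distance to the empty set is infinite. This function is continuous.

If $\theta_j=0$, the initial cell is $\{0\}$. Then $\mathcal C_0=\{[0,1]\}$ and $\varphi_j<0$. If $\theta_j=5$, then $\mathcal C_0=\{[4,5]\}$ and $\varphi_j>0$. The Poincaré–Miranda theorem says that $M$ continuous functions with these signs on opposite faces of a cube have a common zero. That zero lies in every $Z_j$. ∎

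Let $\Gamma_{20}$ be the standard realization of the tent circuit with the cyclic clock. It has twenty agents. By Lemma 1, it can be presented as a weighted congestion game.

**Theorem 1.** *There is a nonempty open set $\mathcal O$ of initial profiles such that the following holds in every game whose payoffs are close enough to those of $\Gamma_{20}$. For every continuous admissible process and every $\omega\in\{0,1\}^{\mathbb N}$, some trajectory from $\mathcal O$ spells $\omega$. Moreover, no admissible trajectory from $\mathcal O$ converges.*

*Proof.* Let $\mathcal O$ be the interior of the set of starting profiles in $(0,1)^{20}$. The first claim is Lemma 9 with $M=1$. By Lemmas 6 and 7, every admissible trajectory from $\mathcal O$ reads both $T_0$ and $T_2$ infinitely often. These terms prescribe opposite bits to the second clock latch, so the trajectory does not converge. ∎

Call a process *stationary* if $x(t)=\pi(f^t(\iota(x(0))))$, where $f$ is a continuous self-map of a compact metric space of internal states, and $\iota,\pi$ are continuous. An example is projected gradient ascent whose rates are fixed positive continuous functions of the last few profiles, or of exponential moving averages.

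**Corollary 1.** *In a game with $M\ge1$ disjoint copies of $\Gamma_{20}$, every continuous uniformly admissible process has entropy at least $M\ln2/(28H)$, with $H$ as in Section 3. If the process is also stationary, then uncountably many internal states generate pairwise scrambled trajectories.*

*Proof.* By Lemma 6, each stage lasts at most $14H$ steps. Lemmas 9 and 8(2) then give $2^{Mr}$ trajectories that are pairwise $1/3$-separated before time $28Hr$. This proves the entropy bound.

In the stationary case, the trajectories of all internal states form a compact set of sequences that the shift maps into itself. The shift has positive topological entropy there. A continuous map of a compact metric space with positive entropy has an uncountable scrambled set [6]. Two sequences that are scrambled under the shift are scrambled as trajectories. ∎

## 6. Chaos in congestion games and in large random games

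### 6.1 Congestion games

Unweighted congestion games have a polynomial potential, so projected gradient ascent with a small constant rate converges in them [3]. They therefore cannot force infinite words. They can, however, force every word of exponential length.

**Theorem 2.** *Let $N\ge22$ be even, and let $K=2^{N/2-11}$. There is an unweighted congestion game with $N$ agents, two routes per agent and increasing costs, in which every continuous admissible process spells every binary word of length $K$. In particular, every such process has two trajectories that start within $9\cdot2^{-K}$ of each other and later are at distance at least $1/3$.*

*Proof.* Use the tent circuit with the finite clock and $n=N/2-8$. By Lemmas 1 and 9, it suffices to realize this circuit with one common payoff $\Psi$.

Let $\sigma(\cdot)$ count stars. Call a register, or the clock, *free* at a state if it has no star, or if it has exactly one star and the starred latch has a true guard. Otherwise call it *blocked*. For a register $Y$, let $|Y|$ be the sum of its entries, counting a star as $1/2$.

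Suppose the clock state is $c_{2k}$. Put $a=k\bmod2$ and $Y=X^{1-a}$. Let $I$ be the intersection of the intervals $\Phi_a(C)$ for which "$X^a\subseteq C$" is true, or the whole range if there are none. It is nonempty by (3). Define
$$\psi=-4\operatorname{dist}(|Y|,I)-W4^{\sigma(Y)}\mathbf 1[Y\text{ blocked}]-P\sigma(X^a).$$
At all other clock states, define $\psi=-P\sigma(X^0)-P\sigma(X^1)$.

For a full state $s$, let $\tau(s)$ be the position of the clock, or $0$ if it has none. Set
$$\Psi(s)=\psi(s)+A\,\tau(s)-B\,4^{\sigma(s)}\mathbf 1[\text{clock blocked}].$$
Note that $\sigma(s)$ counts the stars of the whole state. We choose $P,A,B$ in this order.

The penalties have a useful property. Suppose a penalty is active when latch $\ell$ is starred, and that it then counts $q$ stars, including $\ell$. It contributes either $4^q$ or $\frac34 4^q$, times its coefficient, to each of $D_0$ and $D_1$. We now check Definition 2, with $w_\ell=1$ for register latches.

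*A target latch with a true guard toward $b$.* The target and the clock are free for all three values of this latch. Each of the moves $1-b\to*\to b$ reduces $\operatorname{dist}(|Y|,I)$ by $1/2$. So $D_b=-D_{1-b}=2$, which gives (I1).

*A target latch with no true guard.* Starring it blocks the target, while the clock stays free. So both $D_0$ and $D_1$ lie in $[\frac34W4^q-2,\ W4^q+2]$ for some $q\ge1$. This gives (I2).

*Any other register latch.* Neither guard is true. The contribution of $\psi$ to each $D_b$ is $P$, up to an error bounded independently of $P$. For large $P$, these contributions satisfy (I2). If the clock is free when the latch is starred, it remains free when the star becomes a bit, so the clock penalty contributes nothing. Otherwise that penalty contributes two positive numbers with ratio in $[3/4,4/3]$. This preserves (I2).

*A clock latch with a true guard toward $b$.* Its values $1-b,*,b$ give three consecutive positions, and the clock is free at each. Let $w=\max\psi-\min\psi$ and $A=2w$. Then (I1) holds with $w_\ell=w$.

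*A clock latch with no true guard.* Starring it blocks the clock. So (I2) holds for large $B$.

This proves the first claim. For the second, Lemma 9 realizes the $2^K$ words at points of $[0,5]$. Two of these points are within $5/(2^K-1)$ of each other. The map $\theta\mapsto x^\theta$ is $\frac9{10}$-Lipschitz, and Lemma 8(2) separates the two trajectories. ∎

### 6.2 Large random games

In a *random network game*, each agent's payoff depends on its own action and those of its neighbors. All entries of the payoff tables are independent and uniform on $[0,1]$.

**Theorem 3.** *Fix $\Delta$ and $\beta>0$. There is a $c>0$ with the following property. Consider a network with $N$ agents, degrees at most $\Delta$, and at least $\beta N$ disjoint cliques of size twenty. With probability at least $1-e^{-cN}$, the random game has at least $cN$ disjoint blocks of agents such that:*

1. *Every continuous admissible process spells any prescribed infinite words on all blocks simultaneously, from a suitable initial profile.*
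2. *Every continuous uniformly admissible process has entropy at least $cN/H$.*
3. *Outside a set of initial profiles of volume at most $e^{-cN}$, no admissible trajectory converges.*

The hypothesis holds, for example, on large square grids where agents interact up to distance four.

*Proof.* A clique is a copy of $\Gamma_{20}$ if each of at most $20\cdot2^{\Delta+1}$ entries is within $\gamma/2$ of a prescribed value in $[0,1]$. This has probability at least some $p=p(\Delta)>0$, independently across the cliques. By the Chernoff bound, there are $M\ge p\beta N/2$ copies with probability at least $1-e^{-p\beta N/8}$.

Lemma 9 and Corollary 1 give the first two claims. The starting profiles of one copy have volume at least $10^{-20}$. So the profiles that are starting profiles for no copy have volume at most $(1-10^{-20})^M$. From any other profile, the argument of Theorem 1 excludes convergence. Finally, choose $c$ small enough. ∎

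## 7. A note on the attractors that a game can impose

The tent map can be replaced by other dynamics. Let $F:[0,1]^d\to[0,1]^d$ be continuous. Let $\Lambda\subset(0,1)^d$ be compact, with $F(\Lambda)\subseteq\Lambda$ and $F$ of class $C^1$ near $\Lambda$. We call $\Lambda$ *hyperbolic* if there are a constant $\lambda<1$, $DF$-invariant splittings $\mathbb R^d=E_p^-\oplus E_p^+$ for $p\in\Lambda$, and norms $|\cdot|_p$ such that:

- the norms are uniformly equivalent to the maximum norm, and $|e|_p=\max(|e^-|_p,|e^+|_p)$;
- $DF$ has norm at most $\lambda$ on $E^-_p$;
- $DF:E_p^+\to E_{F(p)}^+$ has an inverse of norm at most $\lambda$.

Horseshoes, solenoids and Plykin attractors are examples.

**Theorem 4.** *Given $F$, a hyperbolic set $\Lambda$ (possibly empty) and $\varepsilon>0$, there are an open set of games, disjoint closed sets of profiles $R,R_\#$, a readout map $\zeta$ from profiles to $[0,1]^d$, and initial profiles $\bar x^z$ for $z\in[0,1]^d$, with the following properties.*

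1. *Every admissible trajectory from $\bar x^z$ alternates between $R$ and $R_\#$ forever. Let $y_k$ be its readout at the first visit to $R$ in alternation $k\ge0$. Then $\|y_0-z\|\le\varepsilon$ and $\|y_{k+1}-F(y_k)\|\le\varepsilon$.*
2. *For every continuous admissible process and every $p\in\Lambda$, there is a $z$ for which $\|y_k-F^k(p)\|\le\varepsilon$ for all $k\ge0$.*

The proof is in Appendix A. In contrast with [2], the approximation holds for infinite time, and one game serves all algorithms. The games of [2], on the other hand, are matrix games, while ours have many agents.

## 8. Conclusion

Payoffs alone can force chaos on every continuous admissible learning process. They can do so forever in general games, and for exponentially many stages in congestion games.

None of the three assumptions can simply be dropped. Without (A1), a process may jump to a Nash equilibrium. Without (A2), it may stand still. Without continuity, it may be exact best response, which is eventually periodic.

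The conclusion also cannot be strengthened to chaos from almost every initial profile. In a game without payoff ties, projected gradient ascent with a large constant rate sends all but an arbitrarily small volume of profiles to pure profiles in one step. From there it is eventually periodic.

Our games are atomic, so the results do not contain the non-atomic theorem of [27]. The congestion games have exponentially many resources, and the constants $\gamma$ and $c$ are very small. For MWU the stages may grow longer, so we obtain one coin toss per two stages rather than positive entropy per step. We leave open whether two agents with many actions, or pairwise interactions alone, can force chaos in the same way.

## Appendix A. Omitted proofs of Section 7

*Proof of Theorem 4.* Use the cyclic clock and $m_0=m_1=m$, with $m$ large. Let $\Phi_0(C)$ be the smallest box containing $mF(C/m)$, and let $\Phi_1(C)=C$. Both maps send intersecting cubes to intersecting boxes. Take the games near the standard realization, and put $\bar x^z=x^{mz}$.

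Let $R$ and $R_\#$ be the sets of profiles that read some $E_k(C)$ with $k$ even and $k$ odd, respectively. Let $m\zeta_i$ count the latches that read $1$ in row $i$ of $X^0$. By Lemmas 6 and 7, trajectories alternate between $R$ and $R_\#$ forever. Moreover, $my_k$ lies in a cube of $\mathcal C_{2k}$.

**Approximate orbits.** Set
$$\varepsilon_m=4/m+\sup\{\|F(z)-F(z')\|:\|z-z'\|\le1/m\},$$
which tends to zero. Let $my$ and $my'$ lie in cubes of $\mathcal C_{2k}$ and $\mathcal C_{2k+2}$, respectively. Two applications of Lemma 7 give
$$\|y'-F(y)\|\le\varepsilon_m.\tag{4}$$
Also, every point of a cube in $\mathcal C_0$ is within distance $2$ of $mz$. This proves part 1.

**Continuous selections.** Fix a continuous admissible process. The intersection of the cubes in $\mathcal C_{2k}(z)$ is nonempty and convex. By Lemma 8(3), each of its points also lies in the corresponding intersection for all nearby $z'$. A partition of unity therefore gives a continuous function $q_k$ such that $mq_k(z)$ lies in every cube of $\mathcal C_{2k}(z)$. Using (4), we get
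$$\|q_0(z)-z\|\le2/m,\qquad\|q_{k+1}-F(q_k)\|\le\varepsilon_m,\qquad\|q_k-y_k\|\le1/m.$$

**Tracking a prescribed orbit.** The rest is an inverse shadowing argument (compare [17]). Put $p_k=F^k(p)$, $A_k=DF(p_k)$ and $e_k=q_k-p_k$. Define $b_k$ by $e_{k+1}=A_ke_k+b_k$. We use the adapted norms and omit their subscripts.

Choose $r>0$ small and then $m$ large, independently of $p$ and of the process, so that:

- the adapted $r$-balls around points of $\Lambda$ lie in $(0,1)^d$ and have radius at most $\varepsilon/2$ in the maximum norm;
- $|q_0(z)-z|\le r/2$ and $1/m\le\varepsilon/2$;
- $|e_k|\le r$ implies $|b_k|\le\kappa:=(1-\lambda)r/2$.

The last condition is possible by (4) and the uniform differentiability of $F$ on $\Lambda$.

For $w\in E_p^+$ with $|w|\le r$, put $z=p+w$. Let $\hat b_k$ be the radial retraction of $b_k^+$ to the ball of radius $\kappa$. Define
$$w_k=-\sum_{j\ge k}\big(A_j\cdots A_k|_{E^+}\big)^{-1}\hat b_j.$$
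This series converges uniformly, so $w_k$ is continuous in $w$. It satisfies $|w_k|\le r/2$ and $w_{k+1}=A_kw_k+\hat b_k$.

The map $w\mapsto w_0-(q_0(z)-z)^+$ sends the $r$-ball of $E_p^+$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point $e_0^+=w_0$ and $|e_0^-|\le r$.

Suppose that $e_k^+=w_k$ and $|e_k^-|\le r$. Then $|b_k|\le\kappa$, so $\hat b_k=b_k^+$. It follows that $e_{k+1}^+=w_{k+1}$ and $|e_{k+1}^-|\le\lambda r+\kappa\le r$. By induction, $|e_k|\le r$ for all $k$. Hence $\|y_k-p_k\|\le\varepsilon/2+1/m\le\varepsilon$. ∎
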